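\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.6in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\bibpunct{(}{)}{,}{a}{,}{,}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xs}{\mathfrak{X}}
\newcommand{\Ys}{\mathfrak{Y}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Go}{\Gamma^\circ_\lambda}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\cls}[1]{[\![#1]\!]}
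\begin{document}

\title{The exact scope of a universal representation of statistical dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two bivariate distributions are said to share the same dependence when one is obtained from the other by reweighting each variable separately. Geenens (2023) represented this dependence by a sequence of real numbers, for distributions having a bounded and suitably regular density with respect to a product measure. This paper determines, among all bivariate distributions, singular ones included, exactly when such a representation is possible. The answer is a property of the support, called stability: any event on which the two variables nearly agree must be close to one on which they agree exactly. A single sequence of real numbers identifies the dependence of every stable distribution, its support included. On each stable support, the dependence is also represented by a bounded function which extends Yule's colligation coefficient and requires no assumption on the density. On any other support, no Borel measurable representation by a sequence of real numbers exists. All dominated distributions are stable, and so are many singular ones. For distributions on an ellipse, the answer depends on whether an angle is rational.
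\end{abstract}

\section{Introduction}\label{sec:intro}

Multiplying the rows and the columns of a contingency table by positive constants changes its margins but not its odds ratios. Since \cite{Yule12}, this has been the main argument for regarding odds ratios as the association in the table. \cite{Geenens23} developed the argument into a general theory. He defined the dependence of a vector $(X,Y)$ as the information which must be added to the two margins to recover the joint distribution, and concluded that $\pi$ and $\pi^*$ have the same dependence when $\diff\pi^*/\diff\pi=\alpha(x)\beta(y)$ for positive functions $\alpha$ and $\beta$. To represent dependence is then to find a \emph{maximal invariant}: a quantity which takes the same value at two distributions if and only if they are so related.

His main result \citep[Theorem 4.2 and Corollary 4.1]{Geenens23} proposes one. It consists of the support together with the contrasts $\iint\log\varphi\diff\gamma_k$, where $\varphi$ is the density and $\{\gamma_k\}$ is a basis of the signed measures with null margins on that support. The distribution must be dominated by a product measure. Its density must be bounded, and bounded away from zero on each of countably many rectangles which make up the support. The basis is assumed to exist, and the contrasts must be finite.

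The other representations known to us are also confined to dominated distributions. The local dependence function \citep{Holland87} and the odds ratio function \citep{Osius04} are maximal invariants for positive densities on a rectangle, smooth ones in the first case; see also \citet[Theorem 53]{Ataei26}. The interaction term in the Bayes space decomposition \citep{Genest22} needs a square-integrable log-density. The copula arrays of \cite{Geenens20} and \cite{GKM25} are maximal invariants for finite tables whose support is compatible with uniform margins, and \cite{Lin26} treats positive binary distributions. None of these covers a common-shock model, a distribution on a curve, or a pair of correlated Brownian motions.

We remove all the above assumptions, and find that one obstruction remains. Under a condition which we call stability, and which every dominated distribution satisfies, we construct two maximal invariants. The first is the same map for all supports (Theorem \ref{thm:profile}). The second keeps the form of Geenens' contrasts, and exists for every measurable density (Theorem \ref{thm:collig}). When stability fails, every Borel invariant with values in $\R^\N$ confuses uncountably many dependence structures (Theorem \ref{thm:unstable}). Together these give our main result, Theorem \ref{thm:main}: stability is necessary and sufficient for dependence to be representable.

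Several ingredients have precedents. Exact and approximate agreement between two variables were studied by \cite{Gacs73} and \cite{Witsenhausen75}. Limits of functions $u(x)+v(y)$ under a dominated distribution were studied by \cite{Borwein92} and \cite{Ruschendorf93}. Stability is an analogue of strong ergodicity, which \cite{Schmidt80} characterised by the closedness of coboundaries; see also \cite{Houdayer17}. Lemma \ref{lem:closed} adapts one direction of his result. The proof of Theorem \ref{thm:unstable} borrows from \cite{Jones87} the extraction of nearly independent, nearly invariant events, and related non-classification results for cocycles are in \cite{Kechris10}. Those works concern countable groups and countable equivalence relations, which a general bivariate distribution does not provide, so we give direct proofs.

Section \ref{sec:heuristic} motivates the notion of stability, and Section \ref{sec:stab} sets up the framework and gives criteria for it. Section \ref{sec:universal} states the results and works out particular cases, and Section \ref{sec:ccl} concludes. The proofs are in the appendices.

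\section{Heuristic}\label{sec:heuristic}

Imagine two observers, of whom one sees $X$ and the other sees $Y$. An event is \emph{common} if both can tell whether it occurred, that is, if it coincides almost surely with some $\{X\in A\}$ and with some $\{Y\in B\}$. If the first observer doubles the weight of $A$ and the second halves the weight of $B$, the distribution does not change.

Now suppose that $\{X\in A\}$ and $\{Y\in B\}$ differ with a tiny probability, without being close to any common event. The same operation then changes the distribution very little, although it involves a large reweighting of each variable. Infinitely many such operations can be composed in such a way that the distributions converge while the weights do not. The limit has a new dependence, and yet each step preserved the old one. The next definition excludes this situation.

\begin{definition}\label{def:stable}
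The distribution $\lambda$ of $(X,Y)$ is {\bf stable} if for every $\delta>0$ there is $\varepsilon>0$ such that, for all measurable $A$ and $B$,
\[\lambda\big(\{X\in A\}\sd\{Y\in B\}\big)\le\varepsilon\quad\Longrightarrow\quad\lambda\big(\{X\in A\}\sd C\big)<\delta\ \text{ for some common event }C.\]
\end{definition}

Three examples indicate what a general representation has to cope with.

\begin{example}\label{ex:bern} {\bf A two-by-two table.}
Take a positive table $(p_{xy})_{x,y\in\{0,1\}}$ with odds ratio $\omega$. Removing row and column effects from $\log p_{xy}$ leaves the residuals $(-1)^{x+y}\frac14\log\omega$. Their hyperbolic tangents are
\[(-1)^{x+y}\,\frac{\sqrt\omega-1}{\sqrt\omega+1},\]
that is, Yule's colligation coefficient with alternating signs. They are bounded, and they sum to zero along rows and columns. We will use these two properties to define the general object. \qed
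\end{example}

\begin{example}\label{ex:vanish} {\bf A vanishing density.}
The density proportional to $\exp(-1/|x-y|)$ on $[0,1]^2$ is bounded and continuous. Its logarithm is not integrable, and the contrast between the two diagonal quarters of the square and the other two equals $-\infty$. Contrasts of a bounded residual, as in Example \ref{ex:bern}, would always be finite. \qed
\end{example}

\begin{example}\label{ex:ellipse} {\bf An ellipse.}
Let $Z$ be a uniform angle, fix $\theta\in(0^\circ,180^\circ)$, and put $X=\cos Z$ and $Y=\cos(Z-\theta)$. The vector lives on an ellipse and has correlation $\cos\theta$. An odds ratio is an alternating product along a closed path of horizontal and vertical moves within the support. Here such paths close up when $\theta$ is a rational number of degrees. Otherwise almost none does, and one might expect all densities on the ellipse to share one dependence. We will see that they have uncountably many, which cannot be measurably labelled by sequences of real numbers. \qed
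\end{example}

\section{Dependence and stability}\label{sec:stab}

\subsection{Framework}

Let $(\Xs,\mu)$ and $(\Ys,\nu)$ be probability spaces with countably generated $\sigma$-fields, and let $X,Y$ be the coordinates on $\Xs\times\Ys$. Denote by $\Ps$ the set of distributions $\pi$ on $\Xs\times\Ys$ whose margins satisfy $\pi_X\ll\mu$ and $\pi_Y\ll\nu$. \emph{Nothing is assumed about the joint distribution}. Any given distribution is covered, since $\mu$ and $\nu$ may be taken to be its margins. The total variation norm is written $\|\cdot\|$.

For singular distributions, the role of the support is played by the collection of null sets. The \emph{support class} $\Ps_\lambda$ of $\lambda\in\Ps$ consists of the distributions with the same null sets as $\lambda$, and is given the total variation topology. Each $\pi\in\Ps_\lambda$ has a real-valued log-density $h_\pi=\log(\diff\pi/\diff\lambda)$. Expectations $\E$, almost sure statements and convergence in probability always refer to $\lambda$.

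A function is \emph{additive} if it equals $u(X)-v(Y)$ almost surely, for real measurable $u$ and $v$ that need not be integrable. The densities of the signed measures with null margins form the space
\[\Go=\{g\in L_1(\lambda):\ \E(g|X)=\E(g|Y)=0\}.\]
The common events form a $\sigma$-field $\Cs$. A random variable is $\Cs$-measurable exactly when it is almost surely a function of $X$ and almost surely a function of $Y$.

\subsection{Marginal replacements}

Following \citet[Section 4.1]{Geenens23}, we say that $\pi$ and $\pi^*$ have the same dependence, and write $\pi\sim\pi^*$, if
\begin{equation}\label{eqn:equiv}
\diff\pi^*=\alpha(x)\beta(y)\diff\pi\qquad\text{for measurable }\alpha,\beta\text{ with values in }(0,\infty).
\end{equation}
The class of $\pi$ is denoted $\cls{\pi}$. Within $\Ps_\lambda$, (\ref{eqn:equiv}) says that $h_{\pi^*}-h_\pi$ is additive.

Geenens arrives at this relation from \emph{marginal replacements}, which multiply a distribution by a positive integrable function of one variable and renormalise. On the whole of $\Ps$, (\ref{eqn:equiv}) is precisely the equivalence relation that they generate. Indeed three of them suffice: up to normalisation, go from $\pi$ to $\min(\alpha,1)\pi$, then to $\min(\alpha,1)\beta\pi$, then to $\alpha\beta\pi$. All these measures are finite. This is why (\ref{eqn:equiv}) does not ask $\alpha$ and $\beta$ to be separately integrable. It is also known that a class contains at most one distribution with given margins (see Lemma \ref{lem:trunc}). So a maximal invariant and the two margins determine the distribution, as Geenens' definition demands.

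\subsection{Criteria for stability}

Two distributions of a support class have the same common events, and the same sequences of events with vanishing probability. Hence stability is a property of the support class. It holds in the following situations.

\begin{proposition}\label{prop:criteria}
A distribution $\lambda\in\Ps$ is stable in each of these cases:
\begin{enumerate}[(a)]
\item $\lambda\ll\mu\times\nu$; more generally, the part of $\lambda$ which is absolutely continuous with respect to $\mu\times\nu$ has an $X$-margin with the same null sets as $\lambda_X$;
\item the maximal correlation between a function of $X$ and a function of $Y$ is less than $1$;
\item one variable is a function of the other.
\end{enumerate}
\end{proposition}

\section{Universal representation of the dependence}\label{sec:universal}

\subsection{One representation for all supports}

Let $\{A_j\}_{j\ge1}$ and $\{B_j\}_{j\ge1}$ list countable algebras generating the two $\sigma$-fields, with $A_1=\Xs$ and $B_1=\Ys$. Define a metric on $\Ps$ by
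\begin{equation}\label{eqn:metric}
d(\pi,\pi')=\sum_{j\ge1}2^{-j}\Big(\|(\pi-\pi')(\,\cdot\times B_j)\|+\|(\pi-\pi')(A_j\times\cdot\,)\|\Big)\ \le\ 2\|\pi-\pi'\|.
\end{equation}
It is a two-sided relative of the copula metric of \cite{Trutschnig11}. A \emph{table} is a finite mixture, with rational weights, of products $\mu(\cdot|A_i)\times\nu(\cdot|B_j)$ with $\mu(A_i)\nu(B_j)>0$. List the tables as $\kappa_1,\kappa_2,\ldots$

\begin{definition}
The {\bf dependence profile} of $\pi\in\Ps$ is the sequence $\Theta(\pi)=(\Theta_k(\pi))_{k\ge1}$, where
\[\Theta_k(\pi)=\inf\{d(\pi^*,\kappa_k):\ \pi^*\sim\pi\}.\]
\end{definition}

Thus $\Theta_k(\pi)$ records how closely marginal replacements can bring $\pi$ to the $k$th table. The profile encodes the closure of $\cls{\pi}$, and labelling orbits by their closures is a classical idea \citep{Effros65}. The classes are generally not closed, however, and $d$-limits may be singular with respect to $\pi$. The content of the next theorem is that a stable class can nevertheless be recovered from its closure.

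\begin{theorem}\label{thm:profile}
Each $\Theta_k$ is upper semicontinuous on $(\Ps,d)$, so $\Theta$ is Borel measurable. If $\lambda\in\Ps$ is stable, then for every $\pi\in\Ps$,
\[\Theta(\pi)=\Theta(\lambda)\iff\pi\sim\lambda.\]
In particular, $\Theta$ is a maximal invariant on the set of all stable distributions of $\Ps$.
\end{theorem}

The distribution $\pi$ is not assumed to be stable or to lie in $\Ps_\lambda$. So the support does not have to be reported separately, and the triplet $(\lambda_X,\lambda_Y,\Theta(\lambda))$ identifies a stable $\lambda$ within the whole of $\Ps$.

\subsection{The colligation function}

The profile is hard to interpret. Once the support class is known, Example \ref{ex:bern} suggests something more concrete.

\begin{definition}
A {\bf colligation function} of $\pi\in\Ps_\lambda$, relative to $\lambda$, is a function of the form
\[\Upsilon=\tanh(h_\pi-s),\quad s\text{ additive},\qquad\text{such that}\qquad\E(\Upsilon|X)=\E(\Upsilon|Y)=0.\]
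\end{definition}

This is a robust two-way fit of the log-density, in the spirit of median polish \citep{Tukey77}. Formally, $s$ minimises $\E\log\cosh(h_\pi-s)$. That criterion may be infinite for every $s$, so neither existence nor uniqueness is automatic.

\begin{theorem}\label{thm:collig}
Let $\lambda\in\Ps$ be stable.
\begin{enumerate}[(i)]
\item Every $\pi\in\Ps_\lambda$ has exactly one colligation function $\Upsilon_\pi$, up to almost sure equality. The map $\pi\mapsto\Upsilon_\pi$ is a maximal invariant on $\Ps_\lambda$, and is continuous into $L_2(\lambda)$.
\item Let $\{g_k\}$ be any sequence spanning a dense subspace of $\Go$; one always exists. Then
\[\Big(\iint\Upsilon_\pi\,g_1\diff\lambda,\ \iint\Upsilon_\pi\,g_2\diff\lambda,\ \ldots\Big)\]
is a maximal invariant on $\Ps_\lambda$.
\item There are bounded $g_k\in\Go$ such that $(\iint h_\pi\,g_k\diff\lambda)_{k\ge1}$ is a maximal invariant on $\{\pi\in\Ps_\lambda:h_\pi\in L_1(\lambda)\}$.
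\end{enumerate}
\end{theorem}

Part $(ii)$ has the form of Geenens' theorem, with $\Upsilon_\pi$ in place of the log-density and with no need for a basis. Part $(iii)$ shows that suitably chosen contrasts of the log-density itself still work, on singular stable supports as well, when it is integrable. With Proposition \ref{prop:criteria}$(a)$, we obtain in particular:

\begin{corollary}\label{cor:dom}
For $\pi$ with density $\varphi$ with respect to $\mu\times\nu$, let $\Ss=\{\varphi>0\}$, up to null sets, and compute $\Upsilon_\pi$ relative to $(\mu\times\nu)(\cdot|\Ss)$. The pair $(\Ss,\Upsilon_\pi)$ is a maximal invariant on the set of all distributions dominated by $\mu\times\nu$, and $\Upsilon_\pi=0$ if and only if $\varphi$ factorises on $\Ss$.
\end{corollary}

This covers unbounded densities, Example \ref{ex:vanish}, and supports which contain no rectangle of positive measure.

\subsection{Necessity of stability}

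\begin{theorem}\label{thm:unstable}
Suppose that $\lambda\in\Ps$ is not stable. There is a continuous map $t\mapsto\pi_t$ from $[0,1]^\N$ to $\Ps_\lambda$, with $\pi_0=\lambda$ and with log-densities having all exponential moments, such that:
\begin{enumerate}[(i)]
\item $\pi_t\sim\pi_{t'}$ if and only if $\sum_n(t_n-t_n')^2<\infty$;
\item for every $t$, $\Theta(\pi_t)=\Theta(\lambda)$ and $\E(h_{\pi_t}g)=0$ for all bounded $g\in\Go$;
\item $\pi_t$ has no colligation function relative to $\lambda$ if $\sum_nt_n^2=\infty$;
\item any Borel map $T:\Ps_\lambda\to\R^\N$ which is constant on classes takes one and the same value on uncountably many classes.
\end{enumerate}
\end{theorem}

Every separable metric space embeds in $\R^\N$. Hence $(iv)$ also rules out Borel representations by a function in $L_2$, by a copula, or by any other element of such a space. The three theorems combine as follows.

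\begin{theorem}\label{thm:main}
For any $\lambda\in\Ps$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\lambda$ is stable;
\item there exists a Borel maximal invariant $\Ps_\lambda\to\R^\N$;
\item the profile $\Theta$ separates $\cls{\lambda}$ from every other class of $\Ps$;
\item every $\pi\in\Ps_\lambda$ has a colligation function relative to $\lambda$;
\item the contrasts $\E(h_\pi g)$, for bounded $g\in\Go$, form a maximal invariant on $\{\pi\in\Ps_\lambda:h_\pi\in L_1(\lambda)\}$.
\end{enumerate}
\end{theorem}

\subsection{Particular cases}

\subsubsection{Gaussian variables}

Take a bivariate Gaussian distribution with standard margins and correlation $\rho\in(-1,1)$. Let $\lambda=\mu\times\nu$, where $\mu$ and $\nu$ are any symmetric distributions with positive Lebesgue densities. Then
\[\Upsilon(x,y)=\tanh\Big(\frac{\rho\,xy}{1-\rho^2}\Big),\]
since this function has the required form and is odd in each argument. The formula holds even for Cauchy $\mu$ and $\nu$, for which the log-density is not integrable.

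Next let $X=(X_i)$ and $Y=(Y_i)$ be sequences made of independent such pairs, with correlations $\rho_i\in(-1,1)$. Their distribution is singular with respect to the product of its margins when $\sum\rho_i^2=\infty$. It is stable if and only if $\sup_i|\rho_i|<1$. Indeed, by Mehler's formula, $f\mapsto\E(\E(f|Y)|X)$ is diagonal in the Hermite basis of functions of $X$, with eigenvalues $\prod_i\rho_i^{2k_i}$. So the maximal correlation is $\sup_i|\rho_i|$, and common events have probability $0$ or $1$. If the supremum is below $1$, Proposition \ref{prop:criteria}$(b)$ applies. If not, the events $\{X_i>0\}$ and $\{\rho_iY_i>0\}$ violate Definition \ref{def:stable}. The stable case includes two Brownian motions with constant correlation, through their expansion in an orthonormal basis.

\subsubsection{Common shocks and the cross}

A Marshall--Olkin copula with parameters in $(0,1)$ charges a curve and has a positive density elsewhere. It is stable by Proposition \ref{prop:criteria}$(a)$.

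Consider now the uniform distribution $\lambda$ on the two diagonals of the unit square, which \citet[Example 5.1]{Geenens23} notes is outside his framework. If $\{X\in A\}$ and $\{Y\in B\}$ differ with probability $\varepsilon$, then $A\sd(1-A)$ has length at most $2\varepsilon$. The event $\{X\in A\cap(1-A)\}$ is common, so $\lambda$ is stable. Given $\min(X,1-X)=z$, a distribution $\pi\in\Ps_\lambda$ is a two-by-two table on $\{z,1-z\}^2$. On these four points, $\Upsilon_\pi$ is Yule's coefficient of that table, with the signs of Example \ref{ex:bern}.

\subsubsection{The ellipse}

In Example \ref{ex:ellipse}, the events determined by $X$ are those invariant under the reflection $z\mapsto-z$ of the circle. Those determined by $Y$ are the events invariant under $z\mapsto2\theta-z$. Let $G$ be the group generated by the two reflections.

If $\theta$ is a rational number of degrees, $G$ is finite. Let $F=\{X\in A\}$ be within $\varepsilon$ of $\{Y\in B\}$. Each of the two reflections moves $F$ by at most $2\varepsilon$, so $F$ is within $2|G|^2\varepsilon$ of the common event $\bigcap_{\sigma\in G}\sigma F$. The distribution is therefore stable, and
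\[\Upsilon_\pi=\tanh\Big(\frac1{|G|}\sum_{\sigma\in G}\det(\sigma)\,h_\pi\circ\sigma\Big),\]
because this signed average annihilates additive functions and fixes $\tanh^{-1}\Upsilon_\pi$.

If $\theta$ is irrational, common events are invariant under the ergodic rotation by $2\theta$, and so have probability $0$ or $1$. Choose integers $m_n\ge1$ with $m_n\theta\to0$ modulo $360^\circ$. The events $\{\cos m_nZ>0\}$ and $\{\cos m_n(Z-\theta)>0\}$ are determined by $X$ and by $Y$ respectively, have probability $1/2$, and differ with vanishing probability. Stability fails. For instance, dependence can be represented on the ellipse with correlation $1/2$, but not on the ellipse with correlation $1/3$.

\section{Conclusion}\label{sec:ccl}

Boundedness of the density, regularity of the support and domination by a product measure are all unnecessary for representing dependence by a sequence of real numbers. The one thing that matters is whether approximate agreement between the variables is explained by exact agreement. If it is, the profile and the colligation function both represent the dependence. If it is not, no Borel representation exists on the support class, so the range of these results cannot be enlarged by any further support.

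Both representations involve choices, of reference measures and of enumerations, just as Geenens' involves a basis. For a fixed stable reference $\lambda$, the number $(\E\Upsilon_\pi^2)^{1/2}\in[0,1)$ is continuous in $\pi$, depends only on the dependence, and vanishes exactly on $\cls{\lambda}$. Its estimation from data is left open. So is the case of three or more variables, because our truncation arguments are specific to sums of two terms.

\appendix

\section{Auxiliary results}

We write $u,v$ for $u(X),v(Y)$, and $[z]_K=\max(-K,\min(z,K))$. Truncation is non-decreasing and $1$-Lipschitz, so
\begin{equation}\label{eqn:between}
[u]_K-[v]_K\ \text{ lies between $0$ and $u-v$.}
\end{equation}
The first lemma is a standard use of this fact; see, e.g., \cite{Nutz21}.

\begin{lemma}\label{lem:trunc}
If $g\in\Go$, $s$ is additive and $\E(gs)^-<\infty$, then $\E(gs)=0$. Consequently, if $\pi\sim\lambda$ and $\pi$ has the same margins as $\lambda$, then $\pi=\lambda$.
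\end{lemma}

\begin{proof}
Let $s=u-v$ and $s^K=[u]_K-[v]_K$. Then $\E(gs^K)=0$, $s^K\to s$, and $(gs^K)^\pm\le(gs)^\pm$. Fatou's lemma gives $\E(gs)^+\le\E(gs)^-$, and dominated convergence gives the first claim. If $\pi=e^s\lambda$ has the margins of $\lambda$, take $g=e^s-1$. Then $\E\{(e^s-1)s\}=0$, so $s=0$.
\end{proof}

Call a pair $(u,v)$ \emph{centred} if $\lambda(u>0|\Cs)\le1/2$ and $\lambda(u<0|\Cs)\le1/2$. Every additive function equals $u-v$ for a centred pair: subtract from both terms a conditional median of $u$ given $\Cs$.

\begin{lemma}\label{lem:closed}
Let $\lambda$ be stable.
\begin{enumerate}[(a)]
\item If the pairs $(u_n,v_n)$ are centred and $[u_n]_1-[v_n]_1\to0$ in probability, then $u_n\to0$ and $v_n\to0$ in probability.
\item A limit in probability of additive functions is additive.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ We have $\int_{-1}^1\lambda(\{u_n>r\}\sd\{v_n>r\})\diff r=\E|[u_n]_1-[v_n]_1|\to0$. Given $\eta\in(0,1)$, we can thus choose $r_n\in(0,\eta)$ such that $F_n=\{u_n>r_n\}$ and $\{v_n>r_n\}$ differ with vanishing probability. Stability provides $C_n\in\Cs$ with $\lambda(F_n\sd C_n)\to0$. Since $\lambda(F_n|\Cs)\le1/2$, we have $\lambda(F_n\cap C_n)\le\lambda(C_n\setminus F_n)$. Hence
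\[\lambda(u_n>\eta)\le\lambda(F_n)\le\lambda(F_n\sd C_n)\to0.\]
The same argument applies to $(-u_n,-v_n)$. So $u_n\to0$, and then $v_n\to0$.

$(b)$ Put $|f|_0=\E\min(|f|,1)$. By $(a)$ and (\ref{eqn:between}), there are $\eta_k>0$ such that any centred pair with $|u-v|_0\le\eta_k$ has $|u|_0+|v|_0\le2^{-k}$. Let additive functions $s_k$ converge to $s$ in probability. Passing to a subsequence, assume $|s_{k+1}-s_k|_0\le\eta_k$, and write $s_{k+1}-s_k=u_k-v_k$ with centred pairs. The series $\sum u_k$ and $\sum v_k$ converge absolutely almost surely, and $s=s_1+\sum u_k-\sum v_k$.
\end{proof}

The next lemma is the compactness argument behind both representations.

\begin{lemma}\label{lem:compact}
Let $\lambda$ be stable, $h$ a real measurable function, and $\psi$ either $\exp$ or $\tanh$. Let $s_n=u_n-v_n$ with centred pairs and $\psi(s_n-h)\in L_1(\lambda)$. Assume that:
\begin{enumerate}[(1)]
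\item $\E(\psi(s_n-h)|X)$ and $\E(\psi(s_n-h)|Y)$ converge in $L_1(\lambda)$;
\item for every sequence of positive numbers $L_n\to\infty$,
\begin{equation}\label{eqn:w}
w_n=[u_n/L_n]_1-[v_n/L_n]_1\to0\quad\text{in probability}.
\end{equation}
\end{enumerate}
Then $(u_n)$ and $(v_n)$ are bounded in probability, and $s_n$ converges in probability to an additive function.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:closed}$(a)$, $u_n/L_n$ and $v_n/L_n$ tend to $0$ in probability for every $L_n\to\infty$. This is equivalent to boundedness in probability.

Fix $K$, and put $W_{nm}=[u_n-u_m]_{2K}-[v_n-v_m]_{2K}$ and
\[D_{nm}=\{\psi(s_n-h)-\psi(s_m-h)\}\,W_{nm}.\]
Then $D_{nm}\ge0$ by (\ref{eqn:between}), and $\E D_{nm}\to0$ as $n,m\to\infty$ by (1). Let $G_{nm}$ be the event that $|h|,|u_n|,|u_m|,|v_n|,|v_m|$ are all at most $K$. On it, $W_{nm}=s_n-s_m$ and $D_{nm}\ge c_K(s_n-s_m)^2$, where $c_K=\min_{[-3K,3K]}\psi'>0$. Hence, for $\eta>0$,
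\[\limsup_{n,m\to\infty}\lambda(|s_n-s_m|>\eta)\le\sup_{n,m}\lambda(G_{nm}^c).\]
The right-hand side vanishes as $K\to\infty$. So $(s_n)$ is Cauchy in probability, and Lemma \ref{lem:closed}$(b)$ applies.
\end{proof}

\begin{lemma}\label{lem:metric}
In $(\Ps,d)$:
\begin{enumerate}[(a)]
\item if $\pi_n\to\pi$, the margins converge in total variation and $\pi_n(A\times B)\to\pi(A\times B)$ for all measurable $A,B$;
\item each $\Theta_k$ is upper semicontinuous;
\item $\Theta(\pi)=\Theta(\pi')$ if and only if each of $\pi,\pi'$ lies in the closure of the class of the other.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ The term $j=1$ of (\ref{eqn:metric}) gives the margins. For any $B$ and $j$,
\[\|(\pi_n-\pi)(\,\cdot\times B)\|\le\|(\pi_n-\pi)(\,\cdot\times B_j)\|+(\pi_{n,Y}+\pi_Y)(B\sd B_j).\]
As $\pi_Y(B\sd B_j)$ can be made arbitrarily small, the left-hand side tends to $0$. Likewise $\|(\pi_n-\pi)(A\times\cdot\,)\|\to0$ for any $A$.

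$(b)$ For positive simple functions $\alpha,\beta$, let $R_{\alpha\beta}\pi$ be the normalisation of $\alpha\beta\pi$. The two convergences just proved show that $R_{\alpha\beta}$ is $d$-continuous. Moreover the $R_{\alpha\beta}\pi$ are dense in $\cls{\pi}$ for total variation. Indeed, $\exp([u]_K-[v]_K)\le1+e^{u-v}$, so dominated convergence reduces the claim to bounded $u,v$, and these are uniform limits of simple functions. Thus $\Theta_k(\pi)=\inf_{\alpha,\beta}d(R_{\alpha\beta}\pi,\kappa_k)$ is an infimum of continuous functions.

$(c)$ We first check that the tables are dense. Given $\pi$, put $\pi^{(m)}=\sum\pi(A\times B)\,\mu(\cdot|A)\times\nu(\cdot|B)$, summing over the non-null atoms $A$ of $\sigma(A_1,\ldots,A_m)$ and $B$ of $\sigma(B_1,\ldots,B_m)$. For $m\ge j$, the $\mu$-density of $\pi^{(m)}(\,\cdot\times B_j)$ is the conditional expectation under $\mu$, given $\sigma(A_1,\ldots,A_m)$, of that of $\pi(\,\cdot\times B_j)$. Martingale convergence and symmetry give $d(\pi^{(m)},\pi)\to0$. The weights can then be approximated by rationals.

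Hence $\Theta(\pi)=\Theta(\pi')$ if and only if $\cls{\pi}$ and $\cls{\pi'}$ have the same closure. Finally, if $\pi'$ is in the closure of $\cls{\pi}$, then so is every $R_{\alpha\beta}\pi'$ by continuity, and hence so is all of $\cls{\pi'}$.
\end{proof}

The last lemma holds for every $\lambda$. It says that a nearly common variable is nearly independent, given $\Cs$, of any events fixed in advance.

\begin{lemma}\label{lem:indep}
Let $\Fs$ be a finite algebra of events and $\eta>0$. There is $\varepsilon>0$ such that
\[\E\big|\E(aW|\Cs)-\E(a|\Cs)\,\E(W|\Cs)\big|\le\eta\]
whenever $a=a(X)$, $b=b(Y)$ and $W$ are complex variables of modulus at most $1$, $W$ is $\Fs$-measurable, and $\lambda(a\ne b)\le\varepsilon$.
\end{lemma}

\begin{proof}
Dividing $\eta$ by the number of atoms of $\Fs$, it is enough to treat the indicator $W$ of one fixed atom. Put $W_0=W-\E(W|\Cs)$. The left-hand side is $\E|\E(aW_0|\Cs)|=\E(caW_0)$, for some $\Cs$-measurable $c$ of modulus $1$. If the claim fails, there are $a_n,b_n,c_n$ with $\lambda(a_n\ne b_n)\to0$ and $\E(c_na_nW_0)>\eta$. Along a subsequence, $c_na_n$ and $c_nb_n$ converge weakly in $L_2(\lambda)$ to the same limit $\zeta$. The former are functions of $X$ and the latter functions of $Y$, so $\zeta$ is $\Cs$-measurable. Then $\E(c_na_nW_0)\to\E(\zeta W_0)=0$, a contradiction.
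\end{proof}

\section{Proofs of the main results}

As $L_1(\mu)$ is separable, a bounded sequence in $L_\infty(\mu)$ has a weak$^*$ convergent subsequence. If $a_n\to a$ in this sense, then $\E(a_n(X)W)\to\E(a(X)W)$ for all $W\in L_1(\lambda)$, because $\lambda_X\ll\mu$. The same holds for $\nu$ and $Y$.

\subsection*{Proof of Proposition \ref{prop:criteria}}

Let $I_n=I_n(X)$ and $J_n=J_n(Y)$ be indicators with $\lambda(I_n\ne J_n)\to0$. It suffices to find a subsequence and common events $C_n$ with $\E|I_n-\one_{C_n}|\to0$.

$(a)$ Along a subsequence, $I_n\to a$ and $J_n\to b$ weak$^*$, with $0\le a,b\le1$ and $a(X)=b(Y)$ almost surely. Also $I_n(x)(1-J_n(y))\to a(x)(1-b(y))$ weak$^*$ in $L_\infty(\mu\times\nu)$, as is seen by testing against indicators of rectangles. For the absolutely continuous part $\lambda'$ of $\lambda$, this gives
\[\iint a(1-a)\diff\lambda'=\iint a(1-b)\diff\lambda'=\lim_n\lambda'(I_n=1,J_n=0)=0.\]
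By the assumption on the margin, $a\in\{0,1\}$ $\lambda_X$-almost everywhere. So $a(X)=\one_C$ for a common event $C$, and $\E|I_n-\one_C|=\E\{I_n(1-2\,\one_C)\}+\lambda(C)\to0$.

$(b)$ If $\rho<1$ is the maximal correlation, then $(1-\rho^2)\operatorname{Var}I_n\le\operatorname{Var}(I_n-J_n)\to0$, as in \cite{Witsenhausen75}. Take each $C_n$ empty or equal to the whole space.

$(c)$ Either all the events $\{I_n=1\}$ or all the events $\{J_n=1\}$ are common. \qed

\subsection*{Proof of Theorem \ref{thm:profile}}

Semicontinuity is Lemma \ref{lem:metric}$(b)$, and invariance is clear. Suppose $\Theta(\pi)=\Theta(\lambda)$. By Lemma \ref{lem:metric}$(c)$, each of $\pi,\lambda$ is a $d$-limit of distributions in the class of the other. By Lemma \ref{lem:metric}$(a)$, therefore,
\begin{equation}\label{eqn:rect}
\pi(A\times B)=0\iff\lambda(A\times B)=0.
\end{equation}
Choose $\pi_n=e^{s_n}\lambda\to\pi$, where $s_n=u_n-v_n$ with centred pairs. We apply Lemma \ref{lem:compact} with $\psi=\exp$ and $h=0$. Condition (1) holds because the margins of $\pi_n$ converge in total variation.

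For condition (2), fix $L_n\to\infty$ and write $w_n=a_n-b_n$, with $a_n=[u_n/L_n]_1$ and $b_n=[v_n/L_n]_1$. By (\ref{eqn:between}), $w_n^\pm\le s_n^\pm/L_n$. Since $z^+\le e^z$ and $z^-e^z\le1$,
\begin{equation}\label{eqn:twosided}
\iint w_n^+\diff\lambda\le\frac1{L_n},\qquad\iint w_n^-\diff\pi_n\le\frac1{L_n}.
\end{equation}
Any subsequence has a further subsequence along which $a_n\to a$ and $b_n\to b$ weak$^*$. Put $w=a(X)-b(Y)$. The first bound in (\ref{eqn:twosided}) gives $\lambda(w>0)=0$. The second bound and the convergence of the margins give
\[\iint w\diff\pi=\lim\Big(\int a_n\diff\pi_{n,X}-\int b_n\diff\pi_{n,Y}\Big)=\lim\iint w_n\diff\pi_n\ge0.\]
The set $\{w>0\}=\bigcup_{r\in\mathbb{Q}}\{a>r\}\times\{b<r\}$ is a countable union of rectangles, and so is $\{w<0\}$. By (\ref{eqn:rect}), $\pi(w>0)=0$. The last display then forces $\pi(w<0)=0$, and (\ref{eqn:rect}) gives $\lambda(w<0)=0$. Thus $\E w_n\to\E w=0$, and $\E|w_n|=2\E w_n^+-\E w_n\to0$ along the further subsequence. This proves (2).

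So $s_n\to s$ in probability with $s$ additive, and $(u_n),(v_n)$ are bounded in probability. For each $K$,
\[\E\big(e^{s_n}\one_{\{s_n>2K\}}\big)\le\pi_X(|u_n|>K)+\pi_Y(|v_n|>K)+\|\pi_{n,X}-\pi_X\|+\|\pi_{n,Y}-\pi_Y\|.\]
By (\ref{eqn:rect}), $\pi_X\ll\lambda_X$ and $\pi_Y\ll\lambda_Y$. Hence the upper limit in $n$ of the right-hand side vanishes as $K\to\infty$, and $(e^{s_n})$ is uniformly integrable. It follows that $\pi_n\to e^s\lambda$ in total variation, so $\pi=e^s\lambda\sim\lambda$. \qed

\subsection*{Proof of Theorem \ref{thm:collig}}

$(i)$ Let $h=h_\pi$. Call a sequence of additive functions $s_n$ \emph{fitting} if the conditional expectations of $\tanh(h-s_n)$ given $X$ and given $Y$ tend to $0$ in $L_1(\lambda)$.

\emph{Step 1: a fitting sequence exists.} On bounded additive functions, consider the finite non-negative functional $M_n(s)=\E\log\cosh([h]_n-s)$. Choose $s_n$ with $M_n(s_n)\le\inf M_n+1/n$, and let $a=\E(\tanh([h]_n-s_n)|X)$. Since $(\log\cosh)''\le1$,
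\[M_n(s_n+a)\le M_n(s_n)-\E a^2+\tfrac12\E a^2,\]
so $\E a^2\le2/n$. The same holds given $Y$. Replacing $[h]_n$ by $h$ changes the hyperbolic tangent by at most $2\,\one_{\{|h|>n\}}$, so $(s_n)$ is fitting.

\emph{Step 2: every fitting sequence converges in probability to an additive function.} Write $s_n=u_n-v_n$ with centred pairs. Condition (1) of Lemma \ref{lem:compact} holds with $\psi=\tanh$. Let $w_n$ be as in (\ref{eqn:w}). Where $|s_n|>|h|+1$, the number $\tanh(s_n-h)$ has the sign of $s_n$ and modulus at least $\tanh1$. Elsewhere $|w_n|\le\min\{2,(|h|+1)/L_n\}$. With (\ref{eqn:between}), this gives everywhere
\[(\tanh1)\,|w_n|\le\tanh(s_n-h)\,w_n+2\min\{2,(|h|+1)/L_n\}.\]
The expectation of the first term tends to $0$, because the sequence is fitting and $w_n$ is the difference of a function of $X$ and a function of $Y$, both bounded by $1$. That of the second term tends to $0$ by dominated convergence. So (2) holds, and Lemma \ref{lem:compact} applies.

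\emph{Step 3: conclusion.} Interlacing two fitting sequences gives a fitting sequence, so they all have the same limit $s$. By bounded convergence, $\tanh(h-s)$ is a colligation function. If $\tanh(h-s')$ is another, the constant sequence $s'$ is fitting, so $s'=s$.

If $h_\pi-h_{\pi^*}$ is additive, then $\Upsilon_\pi$ is a colligation function of $\pi^*$, and so equals $\Upsilon_{\pi^*}$. The converse holds because $\tanh$ is one-to-one. Finally, let $\pi_n\to\pi$ in $\Ps_\lambda$, and write $\Upsilon_{\pi_n}=\tanh(h_{\pi_n}-s_n)$. Then $h_{\pi_n}\to h$ in probability, and $|\tanh(h-s_n)-\Upsilon_{\pi_n}|\le\min(2,|h-h_{\pi_n}|)$. So $(s_n)$ is fitting for $h$. Hence $s_n\to s$ in probability, and $\Upsilon_{\pi_n}\to\Upsilon_\pi$ in $L_2(\lambda)$.

$(ii)$ Such a sequence exists because $L_1(\lambda)$ is separable. If $\pi$ and $\pi^*$ have the same coordinates, the bounded function $D=\Upsilon_\pi-\Upsilon_{\pi^*}$ satisfies $\E(Dg)=0$ for all $g\in\Go$. But $D\in\Go$, so $\E D^2=0$. Now use $(i)$.

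$(iii)$ Take $\{g_k\}$ dense for the $L_1$-norm in $\{g\in\Go:|g|\le1\}$, and let $f=h_\pi-h_{\pi^*}\in L_1(\lambda)$. If $f$ is additive, then $\E(fg_k)=0$ by Lemma \ref{lem:trunc}. Conversely, suppose $\E(fg_k)=0$ for all $k$. By dominated convergence, $\E(fg)=0$ for every bounded $g\in\Go$. These $g$ form the annihilator in $L_\infty(\lambda)$ of the functions $u-v$ with $u,v$ bounded. By the Hahn--Banach theorem, $f$ is an $L_1$-limit of such functions, and it is additive by Lemma \ref{lem:closed}$(b)$. \qed

\subsection*{Proof of Theorem \ref{thm:unstable}}

\emph{Construction.} Let $\delta>0$ be a value for which Definition \ref{def:stable} fails. There are then indicators $I=I(X)$ and $J=J(Y)$ with $\lambda(I\ne J)$ arbitrarily small and $\E|I-\one_C|\ge\delta$ for all $C\in\Cs$. With $p=\E(I|\Cs)$ and $C=\{p>1/2\}$, this gives $\E\min(p,1-p)\ge\delta$, and so $\E\{p(1-p)\}\ge\delta/2$.

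We choose such pairs $(I_n,J_n)$ recursively. Suppose that $n\ge0$ of them have been chosen. Let $\varepsilon_n$ be given by Lemma \ref{lem:indep} for $\Fs=\sigma(I_1,\ldots,I_n)$ and $\eta=2^{-n}$; we refer to this as \emph{level $n$}. Decrease $\varepsilon_n$ so that $\varepsilon_n\le e^{-n^2}$ and, if $n\ge1$, $\varepsilon_n\le\varepsilon_{n-1}/2$. Choose the next pair with $\lambda(I_{n+1}\ne J_{n+1})\le\varepsilon_n/2$. With $p_n=\E(I_n|\Cs)$, we obtain
\begin{equation}\label{eqn:constr}
\E\{p_n(1-p_n)\}\ge\delta/2,\qquad\lambda(I_m\ne J_m\text{ for some }m>n)\le\varepsilon_n.
\end{equation}
The variable $H=\sum_n|I_n-J_n|$ satisfies $\lambda(H>n)\le e^{-n^2}$, so it has all exponential moments. For $t\in[-1,1]^\N$, put
\[f_t=\sum_nt_n(I_n-J_n),\qquad\pi_t=e^{f_t}\lambda/\E e^{f_t}.\]
Since $|f_t|\le H$, dominated convergence shows that $t\mapsto\pi_t$ is continuous in total variation.

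$(i)$ As $f_t-f_{t'}=f_{t-t'}$, we must show that $f_t$ is additive if and only if $\sum t_n^2<\infty$.

Suppose $\sum t_n^2<\infty$, and let $\xi_n=I_n-p_n$. For $m<n$, Lemma \ref{lem:indep} at level $n-1$, with $a=I_n$, $b=J_n$ and $W=I_m$, gives $|\E\xi_m\xi_n|\le2^{1-n}$. Thus
\[\E\Big(\sum_{n=M}^Nt_n\xi_n\Big)^2\le\sum_{n\ge M}\big(t_n^2+2n\,2^{1-n}\big),\]
and $\sum t_n\xi_n$ converges in $L_2(\lambda)$ to a function $u$ of $X$. The difference $u-f_t$ is the limit in probability of $\sum_{n\le N}t_n(J_n-p_n)$, so it is a function of $Y$. Hence $f_t$ is additive.

Conversely, suppose that $f_t=u(X)-v(Y)$ and $\sum t_n^2=\infty$. Let $Q=\sum t_n^2p_n(1-p_n)$. The common event $C=\{Q=\infty\}$ has positive probability. Otherwise there would be $K$ with $\lambda(Q>K)\le\delta$, and (\ref{eqn:constr}) would give
\[K\ge\E(Q\one_{\{Q\le K\}})\ge\sum_nt_n^2\,(\delta/2-\delta/4)=\infty.\]
Put $U_n=\sum_{m\le n}t_mI_m$ and $V_n=\sum_{m\le n}t_mJ_m$. Fix $\tau\in(0,1]$ and let $\phi_n=|\E(e^{i\tau U_n}|\Cs)|$. Apply Lemma \ref{lem:indep} at level $n-1$, with $a=e^{i\tau t_nI_n}$, $b=e^{i\tau t_nJ_n}$ and $W=e^{i\tau U_{n-1}}$. It gives $\phi_n\le q_n\phi_{n-1}+r_n$, where $r_n\ge0$, $\E r_n\le2^{1-n}$, and
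\[q_n=|1-p_n+p_ne^{i\tau t_n}|=\{1-2p_n(1-p_n)(1-\cos\tau t_n)\}^{1/2}\le\exp\{-\tau^2t_n^2p_n(1-p_n)/4\}.\]
So $\phi_n\le\prod_{m=M+1}^nq_m+\sum_{m>M}r_m$ for $n>M$. The product tends to $0$ on $C$, and $\sum r_m<\infty$ almost surely. Hence $\phi_n\to0$ almost surely on $C$.

By (\ref{eqn:constr}), $u-U_n=v-V_n$ outside an event of probability at most $\varepsilon_n$. Lemma \ref{lem:indep} at level $n$, with $a=e^{i\tau(u-U_n)}$, $b=e^{i\tau(v-V_n)}$ and $W=e^{i\tau U_n}$, now yields
\[|\E(e^{i\tau u}\one_C)|\le\E(\phi_n\one_C)+2^{-n}\to0.\]
So $\E(e^{i\tau u}\one_C)=0$ for all $\tau\in(0,1]$. Letting $\tau\to0$ gives $\lambda(C)=0$, a contradiction.

$(ii)$ Given $t$ and $t'$, replace the first $N$ coordinates of $t'$ by those of $t$. The resulting distributions lie in $\cls{\pi_{t'}}$ by $(i)$, and they converge to $\pi_t$ as $N\to\infty$. By symmetry and Lemma \ref{lem:metric}$(c)$, all the $\pi_t$ have the same profile. For bounded $g\in\Go$, dominated convergence gives $\E(f_tg)=\sum_nt_n\E\{(I_n-J_n)g\}=0$. Also $\E g=0$, and $h_{\pi_t}-f_t$ is constant.

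$(iii)$ Suppose that $\Upsilon=\tanh R\in\Go$, where $R=f_t-s$ and $s$ is additive. Then $-\Upsilon s=R\tanh R-\Upsilon f_t\ge-H$, so $\E(\Upsilon s)=0$ by Lemma \ref{lem:trunc}. Also $\E(\Upsilon f_t)=0$, as in $(ii)$. Hence $\E(R\tanh R)=0$, so $R=0$ and $f_t$ is additive. By $(i)$, $\sum t_n^2<\infty$.

$(iv)$ Draw the coordinates of $t$ independently and uniformly from $\{0,1\}$. The Borel function $t\mapsto T(\pi_t)$ is unaffected by changing finitely many coordinates. By Kolmogorov's zero--one law, it is constant on a set of probability $1$. By $(i)$, each class contains $\pi_t$ for only countably many $t\in\{0,1\}^\N$. So that set of probability $1$ gives rise to uncountably many classes. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

Assume $(a)$. All distributions of $\Ps_\lambda$ are then stable, so Theorem \ref{thm:profile} gives $(b)$ and $(c)$. Theorem \ref{thm:collig}$(i)$ gives $(d)$, while Theorem \ref{thm:collig}$(iii)$ and Lemma \ref{lem:trunc} give $(e)$. If $(a)$ fails, apply Theorem \ref{thm:unstable} with $t=(1,1,\ldots)$. Parts $(i)$ and $(ii)$ contradict $(c)$ and $(e)$, part $(iii)$ contradicts $(d)$, and part $(iv)$ contradicts $(b)$. \qed

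\end{document}
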